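# How Much Collinearity Does Arbitrary Algorithmic Bias Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that omits features can have different mean prediction errors in two groups, even on unbiased data. With $n$ features there are $2^n-1$ such models, each with its own bias. We study which tables of biases can occur when the features, which may be vector-valued, have a covariance matrix with condition number $\kappa$. For linear regression we show that: (1) every table with standardized entries of size at most $(1-\varepsilon)/(2n-1)$ occurs exactly with $\kappa=O(n^2/\varepsilon^2)$; (2) both the size $1/(2n-1)$ and the order $n^2$ are optimal; and (3) realizing all tables of a fixed height in which omitting more features never lowers the bias takes $\kappa=2^{\Theta(n)}$. The construction in (1) extends to probit regression.

## 1 Introduction

### 1.1 Motivation and research questions

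Suppose that a lender can buy $n$ sources of data about its applicants. An audit finds that its current model overpredicts the risk of one group relative to another. Will one more source narrow the gap? Does auditing some combinations of sources reveal anything about the others?

Fu, Liang and Zhang [2021] compute this gap when one of two features is omitted. They observe that it grows with the severity of the mis-specification, and they indicate that their analysis has analogues in multiple regression. We ask how much regularity such an extension can have.

Sign reversals under added covariates are well known. One might hope, however, that thoroughly irregular behavior needs nearly singular covariance matrices, so that a bound on collinearity would restore some structure. We quantify how strong that bound must be. As in their work, the data are unbiased, models are fitted at the population level, and we study scores rather than decisions.

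### 1.2 Definitions

Let $Y$ be the outcome and $A\in\{0,1\}$ the group attribute, with standard deviations $\sigma_Y,\sigma_A>0$. Each *feature* $X_i$, $i\in[n]$, is a finite-dimensional random vector, such as the columns from one data source. The stacked vector $\mathbf X$ has a positive definite covariance matrix $\Sigma$. Its *condition number* is $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.

For $S\subseteq[n]$, let $\hat Y_S$ be the prediction of the model fitted to the features in $S$. Its *bias* and *standardized bias* are
$$\tau(S)=\mathbb E(\hat Y_S-Y\mid A=1)-\mathbb E(\hat Y_S-Y\mid A=0),\qquad t(S)=\frac{\sigma_A}{\sigma_Y}\tau(S).$$

A *table* is a real function on the subsets of $[n]$ that vanishes at $[n]$. A table $t$ is *monotone* if $S\subseteq T$ implies $t(S)\ge t(T)$, and its *height* is then $t(\emptyset)$. It is *alternating with margin $m$* if $(-1)^{|S|}t(S)\ge m$ for all $S\ne[n]$.

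### 1.3 Related literature

Adding a covariate can increase omitted-variable bias [Steiner and Kim, 2016]. An association can even reverse at every step of one fixed sequence of covariates [Pearl, 2014; Dai and Wang, 2025]. The closest result about all subsets at once is that of Cover and Van Campenhout [1977], who realize every ordering of Bayes errors compatible with inclusion. These works do not determine the conditioning required. Chernozhukov et al. [2022] bound the bias of a single short model by a product of residual norms, and our Proposition 2.2.1 is an elementary chain version of that idea.

Our construction adapts monotone span programs [Karchmer and Wigderson, 1993] and their witness norms [Reichardt, 2009; Ito and Jeffery, 2019]. The principle that monotonicity is cheap on sets of one fixed size is due to Berkowitz [1982]. Our lower bounds draw on the adversary method [Høyer et al., 2007] and the pattern matrix method [Sherstov, 2011]. Pitassi and Robere [2017] and Jeffery [2019] use related tools to bound the *dimension* of monotone span programs. Our bounds concern conditioning and hold in every dimension.

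### 1.4 Summary of results

First, we realize every table with entries of size at most $(1-\varepsilon)/(2n-1)$ with condition number at most $530n^2/\varepsilon^2$ (Theorem 2.3.3). In this range, knowing the exact bias of all other models does not reveal even the sign of the bias of one remaining mis-specified model. No condition number allows a range beyond $1/(2n-1)$.

Second, the order $n^2$ is necessary for every fixed $\varepsilon<2/3$ (Theorem 2.4.2). For any inverse-polynomial range, order $n^2/\log^2n$ is necessary.

Third, realizing all monotone tables of a fixed height $m\in(0,1)$ takes condition number $2^{\Theta(n)}$. Polynomial conditioning suffices for height $O(1/n)$, but fails once $mn/\log n\to\infty$ (Theorems 2.5.2 and 2.5.3).

Section 2 treats linear regression, and Section 3 treats probit regression.

## 2 Regression

In this section, we express bias through orthogonal projections and then prove the constructions and lower bounds.

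### 2.1 Data generating process

Let $Y=\beta_0+\mathbf X^\intercal\boldsymbol\beta+\epsilon$ with $\mathbb E(\epsilon\mid\mathbf X)=\mathbb E(\epsilon\mid A)=0$, and center $\mathbf X$. Each $\hat Y_S$ is the least-squares predictor with an intercept. We write $\mathcal P_n(\kappa)$ for the set of standardized bias tables of such processes with condition number at most $\kappa$. After rescaling $\mathbf X$, we always take the spectrum of $\Sigma$ to lie in $[1,\kappa]$.

Let $\mathcal H$ be the span of the coordinates of $\mathbf X$, with covariance as inner product. Let $P_S$ be the orthogonal projection onto the span of the features in $S$.

**Lemma 2.1.1.** *The members of $\mathcal P_n(\kappa)$ are exactly the functions*
$$t(S)=\langle a,(P_S-I)y\rangle,\qquad a,y\in\mathcal H,\quad \|a\|,\|y\|\le1,\tag{1}$$
*where $\Sigma$ has condition number at most $\kappa$. Each can be realized with any group proportions, and with features that are Gaussian within each group. The set $\mathcal P_n(\kappa)$ is convex and closed under negation.*

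*Proof.* We have $\tau(S)=\operatorname{Cov}(\hat Y_S-Y,A)/\sigma_A^2$. This gives (1), with $y=\mathbf X^\intercal\boldsymbol\beta/\sigma_Y$ and with $a$ the projection of $A^*=(A-\mathbb EA)/\sigma_A$ onto $\mathcal H$.

Conversely, given $\Sigma,a,y$, put $b=\operatorname{Cov}(\mathbf X,a)$. Then $b^\intercal\Sigma^{-1}b=\|a\|^2\le1$, so $\Sigma-bb^\intercal\succeq0$. Generate $\mathbf X\mid A\sim\mathcal N(bA^*,\Sigma-bb^\intercal)$, and let $Y$ be $y$ plus independent centered noise of variance $1-\|y\|^2$.

Replacing $a$ by $-a$ negates $t$. For a convex combination $\sum_j\pi_jt_j$, take the orthogonal direct sum of the spaces, concatenating their $i$-th features for each $i$. The spectrum stays in $[1,\kappa]$. Use $a=\sum_j\sqrt{\pi_j}\,a_j$ and $y=\sum_j\sqrt{\pi_j}\,y_j$. ∎

We record two identities. Put $R_z(S)=\|(I-P_S)z\|^2$ and $z_\pm=(y\mp a)/2$. Then
$$t=R_{z_+}-R_{z_-},\qquad\|z_+\|^2+\|z_-\|^2\le1.\tag{2}$$

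Next, write $P_Sz=\gamma(S,z)^\intercal\mathbf X$ and $c(T,z')=\operatorname{Cov}(\mathbf X,(I-P_T)z')$. The block $\gamma_i$ vanishes for $i\notin S$, and the block $c_i$ vanishes for $i\in T$. Hence
$$\langle P_Sz,(I-P_T)z'\rangle=\sum_{i\in S\setminus T}\gamma_i(S,z)^\intercal c_i(T,z').\tag{3}$$
The bounds on the spectrum give
$$\|\gamma(S,z)\|\le\|P_Sz\|,\qquad\|c(T,z')\|\le\sqrt\kappa\,\|(I-P_T)z'\|.\tag{4}$$

### 2.2 Correctly specified and nested models

By (1), the correctly specified model has $t([n])=0$. The following bound holds at every condition number and is the benchmark for our construction.

**Proposition 2.2.1.** *If $S_0\subset\dots\subset S_n$, then $\sum_k|t(S_k)-t(S_{k+1})|\le1$. In particular, an alternating bias table has margin at most $1/(2n-1)$.*

*Proof.* Each $R_z$ is nonincreasing along the chain and lies in $[0,\|z\|^2]$, so (2) gives the first claim. For an alternating table with margin $m$, the sum is at least $2m(n-1)+m$. ∎

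### 2.3 Model mis-specification and arbitrary bias

The next two lemmas build regressions whose bias approximates the indicator of a family of sets. Theorem 2.3.3 then combines $2n-1$ such families.

A *down-set* $\mathcal D$ is a family closed under taking subsets, with $\emptyset\in\mathcal D$ and $[n]\notin\mathcal D$. A *witness system* for $\mathcal D$ consists of vectors $u_S$ ($S\notin\mathcal D$) and $v_T$ ($T\in\mathcal D$) in a Euclidean space $H=H_1\oplus\dots\oplus H_n$. We require that $u_S$ is supported on the blocks in $S$, that $v_T$ is supported on the blocks outside $T$, and that $\langle u_S,v_T\rangle=1$ for all such $S,T$.

**Lemma 2.3.1.** *Let the down-set $\mathcal D$ contain every set of size less than $k$ and no set of size greater than $k+h$.*

*(a) If $h=0$, it has a witness system in which the vector attached to each set $S$ has squared norm at most $2n/(2\,\big||S|-k\big|+1)$.*

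*(b) If $1\le h\le n$, it has one in which all squared norms are at most $2n(en/h)^{h/2}$.*

*Proof.* If $S\notin\mathcal D$ and $T\in\mathcal D$, then $S\setminus T\neq\emptyset$. It suffices to make each block $i\in S\setminus T$ contribute
$$\int_0^1 2x^{2|S\setminus T|-1}\,dx=\frac1{|S\setminus T|}.\tag{5}$$
We construct the blocks in $L^2([0,1];\mathbb R^{2^n})$ and then restrict to their finite-dimensional spans.

(a) Let $\varphi_x(U)$ be the tensor product over $j\in[n]$ of the vectors $(x,\sqrt{1-x^2})$ for $j\in U$ and $(1,0)$ for $j\notin U$. These are unit vectors with $\langle\varphi_x(U),\varphi_x(T)\rangle=x^{|U\triangle T|}$. Put
$$u_{S,i}(x)=\sqrt2\,x^{|S|-k}\varphi_x(S\setminus\{i\})\quad(i\in S),\qquad v_{T,i}(x)=\sqrt2\,x^{k-|T|}\varphi_x(T)\quad(i\notin T).$$
For $i\in S\setminus T$, the exponent in the inner product is $|S|-|T|+|S\triangle T|-1=2|S\setminus T|-1$. This gives (5). The norm bound follows from $\int_0^12x^{2j}dx=2/(2j+1)$.

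(b) Let $\theta_0=\sqrt{h/n}$ and $\theta=\max(x,\theta_0)$. Consider the matrix
$$G_x(U,T)=(x^2/\theta)^{|U\setminus T|}\,\theta^{|T\setminus U|}.$$
For $x\ge\theta_0$, it is the Gram matrix from (a). For $x<\theta_0$, each row has norm at most $(1+\theta_0^2)^{n/2}\le e^{h/2}$, and we factor it using its rows and the standard basis. In both cases, after rescaling, $G_x(U,T)=\langle\alpha_x(U),\beta_x(T)\rangle$ with vectors of norm at most $e^{h/4}$. For $i\in S$ and $i\notin T$ respectively, put
$$u_{S,i}(x)=\sqrt{2x/\theta}\;\theta^{|S|-k-h/2}\alpha_x(S\setminus\{i\}),\qquad v_{T,i}(x)=\sqrt{2x/\theta}\;\theta^{k+h/2-|T|}\beta_x(T).$$
The powers of $\theta$ cancel in the inner product, giving (5). Both displayed exponents are at least $-h/2$, and $x\le\theta$. So each block has squared norm at most $2\theta_0^{-h}e^{h/2}=2(en/h)^{h/2}$. ∎

**Lemma 2.3.2.** *Let $g(x)=x/(1+x)$. Given a witness system for $\mathcal D$ and $\mu>0$, there is a positive set function $F$ with*
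$$F(S)\le\mu\|u_S\|^2\quad(S\notin\mathcal D),\qquad 1/F(T)\le\mu\|v_T\|^2\quad(T\in\mathcal D),$$
*such that, for every $\lambda>0$, the table $S\mapsto g(\lambda F(S))-g(\lambda F([n]))$ belongs to $\mathcal P_n(1+\mu^{-2})$.*

*Proof.* Define the subspace $K=\{(s,\xi)\in\mathbb R\oplus H:\langle\xi,v_T\rangle=s\text{ for all }T\in\mathcal D\}$, and put
$$F(S)=\min_{(1,\xi)\in K}\big(\mu\|\xi\|^2+\mu^{-1}\|\xi_{S^c}\|^2\big).$$
This is positive because $(1,0)\notin K$. Taking $\xi=u_S$ gives the first bound. The second follows from $1=\langle\xi,v_T\rangle\le\|\xi_{T^c}\|\|v_T\|$.

Consider the positive semidefinite quadratic form
$$Q(x_0,x)=\min_{(s,\xi)\in K}\Big[(x_0-s)^2+\lambda\big(\mu^{-1}\|x-\xi\|^2+\mu\|\xi\|^2\big)\Big].$$
Choose centered random variables $(z_0,\mathbf X)$ with $\operatorname{Var}(x_0z_0+x^\intercal\mathbf X)=Q(x_0,x)$, where feature $i$ corresponds to $H_i$. We have
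$$\frac{\lambda}{\mu+\mu^{-1}}\|x\|^2\le Q(0,x)\le\frac\lambda\mu\|x\|^2.$$
The upper bound comes from $(s,\xi)=0$. The lower bound comes from dropping the first term and the constraint. Thus the condition number is at most $1+\mu^{-2}$. Also $\operatorname{Var}z_0=Q(1,0)\le1$.

The residual variance of $z_0$ on the features in $S$ is the minimum of $Q(1,x)$ over $x$ supported on $S$. Minimizing over $x$ first and $\xi$ second, it equals
$$\min_s\big[(1-s)^2+s^2\lambda F(S)\big]=g(\lambda F(S)).$$
Let $z$ be the projection of $z_0$ onto $\mathcal H$. By Pythagoras, $R_z$ is the stated table. Take $y=z$ and $a=-z$ in (1). ∎

Used directly, these lemmas give errors of order $1/j$ at distance $j$ from level $k$. Summing over levels would then lose a logarithm. We avoid the loss by Richardson extrapolation in $\lambda$, which leaves the condition number unchanged.

**Theorem 2.3.3.** *Let $0<\varepsilon<1$. Every table $t$ with $\max_S|t(S)|\le(1-\varepsilon)/(2n-1)$ belongs to $\mathcal P_n(530n^2/\varepsilon^2)$.*

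*Proof.* Put $\eta=\varepsilon/8$, $\Lambda=2+1/\eta$ and $\mu=\varepsilon/(23n)$. Write $\mathcal P=\mathcal P_n(1+\mu^{-2})$, and note that $1+\mu^{-2}\le530n^2/\varepsilon^2$.

*Step 1: extrapolation.* Choose $M>1$ with $M+1/M=\Lambda$. Direct computation gives
$$\psi(x):=(1+2\eta)g(x)-\eta g(Mx)-\eta g(x/M)=\frac{x^2(\Lambda+1+x)}{(1+x)(1+\Lambda x+x^2)}.$$
Hence $0\le\psi(x)\le(\Lambda+1)x^2$. Since $g(1/x)=1-g(x)$, we also have $1-\psi(x)=\psi(1/x)$.

For $\mathcal D$ as in Lemma 2.3.1(a), take $F$ from Lemma 2.3.2. Then, for all $S$,
$$|\psi(F(S))-\mathbf 1_{\mathcal D}(S)|\le\frac{4(\Lambda+1)n^2\mu^2}{(2\,\big||S|-k\big|+1)^2}.\tag{6}$$
Put $t_{\mathcal D}(S)=\psi(F(S))-\psi(F([n]))$. By Lemmas 2.1.1 and 2.3.2, $t_{\mathcal D}/(1+4\eta)\in\mathcal P$.

*Step 2: all sign patterns.* Fix signs $s(S)=\pm1$ for $S\ne[n]$. For $1\le k\le n-1$, let $\mathcal D_k^\pm$ consist of all sets of size less than $k$, together with the sets of size $k$ that have sign $\pm1$. Put
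$$\tilde t=s(\emptyset)\,t_{\{\emptyset\}}+\sum_{k=1}^{n-1}\big(t_{\mathcal D_k^+}-t_{\mathcal D_k^-}\big).$$
If each $t_{\mathcal D}$ were replaced by $\mathbf 1_{\mathcal D}$, this sum would equal $s$.

There are at most two terms per level, and each incurs the error (6) at $S$ and at $[n]$. Since $\sum_{j\in\mathbb Z}(2|j|+1)^{-2}=\pi^2/4-1<3/2$ and $\Lambda+1\le11/\varepsilon$,
$$|\tilde t(S)-s(S)|\le24(\Lambda+1)n^2\mu^2\le\tfrac{264}{529}\varepsilon\le\varepsilon/2.$$
The table $t_s=\tilde t/[(2n-1)(1+\varepsilon/2)]$ lies in $\mathcal P$ by convexity. It satisfies $s(S)t_s(S)\ge r:=(1-\varepsilon)/(2n-1)$ for all $S\neq[n]$.

*Step 3: exact values.* Given a linear functional $\ell\in\mathbb R^{2^n-1}$ on tables, choose $s$ to agree with its signs. Then $\langle\ell,t_s\rangle\ge r\|\ell\|_1\ge\langle\ell,t\rangle$. So no hyperplane strictly separates $t$ from the finitely many tables $t_s$. Therefore $t$ lies in their convex hull, which is contained in $\mathcal P$. ∎

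### 2.4 A quadratic condition number is necessary

The next lemma shows that if $\kappa$ is much smaller than $n^2$, the variance explained at one model size cannot far exceed that explained at the two neighboring sizes. Theorem 2.4.2 applies this to alternating tables.

Fix $z\in\mathcal H$. Let $T\subset S$ be a uniformly random nested pair with $|T|=k$ and $|S|=k+1$, and put $w_k=\mathbb E\|(P_S-P_T)z\|^2$. Then $\sum_{k=0}^{n-1}w_k=\|z\|^2$.

**Lemma 2.4.1.** *For $1\le k\le n-2$ and $\theta=\sqrt{\kappa/((k+1)(n-k))}$,*
$$(1-\theta)w_k\le\frac{n-k+1}{n-k}\,w_{k-1}+\frac{k+2}{k+1}\,w_{k+1}.$$

*Proof.* Write $S=T\cup\{i\}$ and $\Pi=P_S-P_T$. Put $f=\mathbb E(\Pi z\mid T)$ and $f'=\mathbb E(\Pi z\mid S)$, and let $N=\mathbb E\|f\|^2$ and $N'=\mathbb E\|f'\|^2$.

Since $\Pi=(I-P_T)P_S$, identity (3) gives $\langle f,\Pi f'\rangle=\gamma_i(S,f')^\intercal c_i(T,f)$. Given $S$, the index $i$ is uniform on $k+1$ values. Given $T$, it is uniform on $n-k$ values. So (4) and Cauchy–Schwarz yield $|\mathbb E\langle f,\Pi f'\rangle|\le\theta\sqrt{NN'}$. As $\Pi$ is an orthogonal projection, it follows that
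$$\mathbb E\|\Pi(f+f')\|^2\le(1+\theta)(N+N').$$
Therefore
$$N+N'=\mathbb E\langle\Pi z,\Pi(f+f')\rangle\le\sqrt{w_k(1+\theta)(N+N')}.$$
Thus $N+N'\le(1+\theta)w_k$, or equivalently
$$(1-\theta)w_k\le(w_k-N)+(w_k-N').\tag{7}$$

Let $J_j$ be the mean of $\frac12\|P_Uz-P_{U'}z\|^2$ over pairs of $j$-sets with $|U\triangle U'|=2$. Write $\operatorname{Var}$ for the expected squared distance of a random vector from its mean. This is half the expected squared distance between two independent copies, so
$$w_k-N=\mathbb E\operatorname{Var}(P_Sz\mid T)\le J_{k+1},\qquad w_k-N'=\mathbb E\operatorname{Var}(P_Tz\mid S)\le J_k.$$
Let $W$ be $S$ with a random element added, and let $U$ be $T$ with a random element removed. The mean minimizes expected squared distance, so
$$w_{k+1}\ge\mathbb E\operatorname{Var}(P_Sz\mid W)=\tfrac{k+1}{k+2}J_{k+1},\qquad w_{k-1}\ge\mathbb E\operatorname{Var}(P_Tz\mid U)=\tfrac{n-k}{n-k+1}J_k.$$
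Substituting these into (7) proves the lemma. ∎

**Theorem 2.4.2.** *For each $r\in(1/3,1]$ there is $c_r>0$ such that the following holds for all large $n$. If $t\in\mathcal P_n(\kappa)$ is alternating with margin $r/(2n-1)$, then $\kappa\ge c_rn^2$.*

*Proof.* Let $w_k^\pm$ be the quantities $w_k$ for $z_\pm$. Put $(x_k,x_k')=(w_k^+,w_k^-)$ for even $k$, and $(x_k,x_k')=(w_k^-,w_k^+)$ for odd $k$. If $\bar t_k$ is the average of $t$ over $k$-sets, then (2) gives
$$x_k-x_k'=(-1)^k(\bar t_k-\bar t_{k+1}).$$
This is at least $2r/(2n-1)\ge r/n$ for $k\le n-2$, and at least $r/(2n-1)$ for $k=n-1$. Hence $\sum_k(x_k-x_k')\ge r$. Since $\sum_k(x_k+x_k')\le1$, we obtain $\sum_kx_k'\le(1-r)/2$.

Because $r>1/3$, we can fix $\delta\in(0,1/4)$ with
$$(1-\delta)(1-2\delta)r>(1+\delta)(1-r)/2.\tag{8}$$
Suppose $\kappa\le\delta^4n^2$, and let $\mathcal I$ be the set of integers in $[\delta n,(1-\delta)n]$. For $k\in\mathcal I$, Lemma 2.4.1 applies with $\theta\le\delta$ and gives
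$$(1-\delta)(x_k'+r/n)\le\big(1+\tfrac1{\delta n}\big)(x_{k-1}'+x_{k+1}').$$
Sum over $k\in\mathcal I$. On the right, $x_j'$ appears at most twice if $j\in\mathcal I$, and at most once otherwise. Thus
$$(1-\delta)\,r\,\frac{|\mathcal I|}n\le\Big(1+\delta+\frac2{\delta n}\Big)\frac{1-r}2.$$
For large $n$ this contradicts (8). Take $c_r=\delta^4$. ∎

For smaller margins, standard polynomial approximation gives nearly the same order.

**Proposition 2.4.3.** *If $n\ge2$ and $t\in\mathcal P_n(\kappa)$ is alternating with margin $m>0$, then $\kappa\ge4(n-1)^2/\log^2(4/m)$.*

*Proof.* A rescaled Chebyshev polynomial $q(x)=1-x\,p(x)$ of degree $n-1$ satisfies
$$|q|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{n-1}\le\zeta:=2e^{-2(n-1)/\sqrt\kappa}\quad\text{on }[1,\kappa].$$
With $b=\operatorname{Cov}(\mathbf X,a)$ and $b'=\operatorname{Cov}(\mathbf X,y)$, we have $t(S)=t(\emptyset)+b_S^\intercal\Sigma_{SS}^{-1}b_S'$. Replacing $\Sigma_{SS}^{-1}$ by $p(\Sigma_{SS})$ changes this by at most $\zeta\|P_Sa\|\|P_Sy\|\le\zeta$. The result is a polynomial of degree at most $n-1$ in the indicators $\mathbf 1_{i\in S}$, so it is orthogonal to $(-1)^{|S|}$. Hence $m/2\le2^{-n}\sum_S(-1)^{|S|}t(S)\le\zeta$. ∎

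### 2.5 Bias that increases with mis-specification

We now turn to monotone tables. The next lemma shows that, unless $\kappa$ is exponentially large, certain random models behave as if they were nested, even when they never are. This gives a lower bound (Theorem 2.5.2), which we then match (Theorem 2.5.3).

Call a random set *$(p,j)$-independent* if any $j$ of its membership indicators are independent Bernoulli($p$) variables.

**Lemma 2.5.1.** *Let $0<p<q<1$ and $1\le d\le n/2$. Let $S$ be $(p,2d)$-independent and $T$ be $(q,2d)$-independent. Put $\rho=\sqrt{p(1-q)/(q(1-p))}$. Then for every $z\in\mathcal H$,*
$$\mathbb ER_z(T)-\mathbb ER_z(S)\le\rho^d\sqrt\kappa\,\|z\|^2.$$

*Proof.* Take $S$ and $T$ independent, and $\|z\|=1$. Put $f(S)=P_Sz$ and $f'(T)=(I-P_T)z$, and let $\alpha=\mathbb E\|f\|^2$ and $\beta=\mathbb E\|f'\|^2$. We must bound $\alpha+\beta-1$, so we may assume $\alpha\beta>0$.

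For $J\subseteq[n]$, let $\chi_J(S)=\prod_{i\in J}(\mathbf 1_{i\in S}-p)/\sqrt{p(1-p)}$, and define $\chi_J'(T)$ in the same way using $q$. Each family is orthonormal for $|J|\le d$. Define
$$\Gamma(S,T)=\sum_{|J|\le d}\rho^{|J|}\chi_J(S)\chi_J'(T),\qquad C=\mathbb E\big[\Gamma(S,T)\langle f(S),f'(T)\rangle\big].$$

If $i\in S\setminus T$, then $\rho\chi_{\{i\}}(S)\chi'_{\{i\}}(T)=-1$. The terms of $\Gamma$ for $J$ and $J\cup\{i\}$ then cancel whenever $i\notin J$ and $|J|<d$. So by (3),
$$C=\rho^d\sum_i\ \sum_{|J|=d,\ i\notin J}\mathbb E[\chi_J\gamma_i(S,z)]^\intercal\,\mathbb E[\chi_J'c_i(T,z)].$$
Cauchy–Schwarz, Bessel's inequality and (4) give $C\le\rho^d\sqrt{\kappa\alpha\beta}$.

For a lower bound, write $f=\alpha z+f_0$ and $f'=\beta z+f_0'$. Since $\langle f,z\rangle=\|f\|^2$, we have $\mathbb Ef_0\perp z$ and $\mathbb E\|f_0\|^2=\alpha(1-\alpha)$. The same holds for $f_0'$ with $\beta$. Using $\rho\le1$ and Bessel's inequality again,
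$$C=\alpha\beta+\sum_{|J|\le d}\rho^{|J|}\big\langle\mathbb E[\chi_Jf_0],\mathbb E[\chi_J'f_0']\big\rangle\ge\alpha\beta-\sqrt{\alpha\beta(1-\alpha)(1-\beta)}.$$
Hence $\sqrt{\alpha\beta}-\sqrt{(1-\alpha)(1-\beta)}\le\rho^d\sqrt\kappa$. Multiplying by $\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le1$ gives $\alpha+\beta-1\le\rho^d\sqrt\kappa$. ∎

**Theorem 2.5.2.** *For all large $n$ and every $m\in[1/n,1]$, there is a down-set $\mathcal D$ with the following property. If $t\in\mathcal P_n(\kappa)$ is within $m/4$ of the monotone table $m\mathbf 1_{\mathcal D}$ at every set, then*
$$\kappa\ge\frac{m^2}{200}\,e^{mn/1200}.$$

*Proof.* Put $d=\lfloor n/200\rfloor$, $L=\lceil7/m\rceil\le8/m$, and $p_\ell=\frac13+\frac{\ell}{3L}$ for $0\le\ell\le L$.

*Step 1: the down-set.* Apply Carathéodory's theorem to the moments of order at most $2d$ of the product measure. It gives a $(p_\ell,2d)$-independent law $\nu_\ell$ supported on at most $\sum_{j\le2d}\binom nj\le2^{0.081n}$ sets. By Chebyshev's inequality, a set drawn from $\nu_\ell$ has size outside $[n/4,3n/4]$ with probability at most $36/n$.

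Let $\mathcal M$ consist of the sets of size at least $n/4$ in the supports of the laws with odd $\ell$. Let $\mathcal D$ be the family of sets that contain no member of $\mathcal M$. For odd $\ell$, we have $\nu_\ell(\mathcal D)\le36/n$.

For even $\ell$, permute the coordinates of $\nu_\ell$ uniformly at random. A permuted set of size at most $3n/4$ contains a given member of $\mathcal M$ with probability at most $(3/4)^{n/4}\le2^{-0.1n}$. So some permutation achieves $\nu_\ell(\mathcal D^c)\le36/n+8n\,2^{-0.019n}$, and we fix it. Permuting preserves $(p_\ell,2d)$-independence.

For large $n$, we now have $\nu_\ell(\mathcal D)\le0.1$ for odd $\ell$ and $\nu_\ell(\mathcal D)\ge0.9$ for even $\ell$. Therefore
$$|\mathbb E_{\nu_{\ell+1}}t-\mathbb E_{\nu_\ell}t|\ge0.8m-m/2=0.3m.\tag{9}$$

*Step 2: total variation.* The function $\log(p/(1-p))$ has derivative at least $4$. So consecutive laws have $\rho\le e^{-2/(3L)}$ in Lemma 2.5.1. Put $\eta=e^{-2d/(3L)}\sqrt\kappa$.

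The sequence $\mathbb E_{\nu_\ell}R_z$ lies in $[0,\|z\|^2]$ and rises by at most $\eta\|z\|^2$ per step. Its total variation is thus at most $(1+2L\eta)\|z\|^2$. By (2) and (9), $0.3mL\le1+2L\eta$. Since $L\ge7/m$, this gives $\eta\ge m/13$. Hence
$$\kappa\ge\frac{m^2}{169}e^{4d/(3L)}\ge\frac{m^2}{169}e^{dm/6}\ge\frac{m^2}{200}e^{mn/1200}.\qquad∎$$

**Theorem 2.5.3.** *For $1/n\le m<1$, every monotone table of height at most $m$ belongs to $\mathcal P_n(\kappa)$ with*
$$\kappa=1025\,n^4(1-m)^{-2}(e/m)^{9mn}.$$

*Proof.* Decomposing into level sets, such a table is a convex combination of $0$ and tables $m\mathbf 1_{\mathcal D}$ with $\mathcal D$ a down-set. It suffices to treat these.

Put $B=\max(1,\lfloor1/(4m)\rfloor)$, $h=\lceil n/B\rceil$ and $m'=(2B-1)m$. Since $1/(8m)\le B\le1/m$, we have $h\le9mn$ and $n/h\le1/m$. Also $m'\le\max(m,1/2)$, so $1-m'\ge(1-m)/2$.

For $0\le j<\lceil n/h\rceil$, let $\mathcal D_j=\{S:|S|<jh\}\cup\{S\in\mathcal D:|S|<(j+1)h\}$. Then
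$$\mathbf 1_{\mathcal D}=\sum_j\big(\mathbf 1_{\mathcal D_j}-\mathbf 1_{\{|S|<jh\}}\big).$$
At most $2B-1$ of these indicators are nonzero. By Lemma 2.3.1(b), each of those has a witness system with squared norms at most $W=2n(en/h)^{h/2}$. By Lemma 2.3.2 with $\lambda=1$, each is uniformly within $2\mu W$ of a member of $\mathcal P_n(1+\mu^{-2})$.

Take $\mu=(1-m)/(16nW)$. Then
$$m\mathbf 1_{\mathcal D}=m't_1+(1-m')t_2,$$
where $t_1\in\mathcal P_n(1+\mu^{-2})$ and $t_2$ is a table with entries of size at most $2\mu W/(1-m')\le1/(4n)$. Theorem 2.3.3 with $\varepsilon=1/2$ gives $t_2\in\mathcal P_n(2120n^2)$. Both condition numbers are at most $\kappa$, so convexity completes the proof. ∎

## 3 Classification

In this section, we carry the construction over to probit regression, at a loss of a factor $2/\pi$ in the range.

### 3.1 Data generating process

Let $\mathbf X\sim\mathcal N(0,\Sigma)$, and let $a,y\in\mathcal H$ have norms less than $1$. Put $Z=\mathbf 1(y+\epsilon>0)$ and $A=\mathbf 1(a+\epsilon'>0)$. Here $\epsilon$ and $\epsilon'$ are centered Gaussians, independent of each other and of $\mathbf X$, with variances $1-\|y\|^2$ and $1-\|a\|^2$. The groups have equal size, and the true risk is $Y=\Pr(Z=1\mid\mathbf X)$.

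As in the probit calculation of Fu et al., the omitted part of the index is absorbed into the Gaussian noise:
$$\Pr(Z=1\mid \mathbf X_S)=\Phi\Big(P_Sy\big/\sqrt{1-\|P_Sy\|^2}\Big).$$
This is itself a probit model, so it is the population maximum likelihood prediction $\hat Y_S$.

### 3.2 Model mis-specification and bias

**Corollary 3.2.1.** *Let $0<\varepsilon<1$. Every table $\tau_0$ with $\max_S|\tau_0(S)|<\frac2\pi\cdot\frac{1-\varepsilon}{2n-1}$ is the unstandardized bias table of such a process with condition number at most $530n^2/\varepsilon^2$.*

*Proof.* Two standard Gaussians with correlation $r$ are both positive with probability $\frac14+\frac{\arcsin r}{2\pi}$ (Sheppard's formula). Since $\mathbb E\hat Y_S=\mathbb EY$, this gives
$$\tau(S)=4\,\mathbb E[A(\hat Y_S-Y)]=\tfrac2\pi\big(\arcsin\langle a,P_Sy\rangle-\arcsin\langle a,y\rangle\big).$$
Put $\theta_S=\pi\tau_0(S)/2$ and $t(S)=\sin\theta_\emptyset+\sin(\theta_S-\theta_\emptyset)$. Then $t$ is a table with $|t(S)|\le|\theta_S|<(1-\varepsilon)/(2n-1)$.

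Apply Theorem 2.3.3 to a slightly larger multiple of $t$, and rescale $a$ and $y$. This realizes $t$ in the form (1) with $\|a\|,\|y\|<1$. Now $\langle a,y\rangle=-\sin\theta_\emptyset$ and $\langle a,P_Sy\rangle=\sin(\theta_S-\theta_\emptyset)$. Both angles lie in $(-\pi/2,\pi/2)$, so $\tau(S)=2\theta_S/\pi=\tau_0(S)$. ∎

## 4 Discussion

Our results limit what can be said about bias under variable omission once there are many features. At a condition number of order $n^2$, the biases of the different models obey no relation at all on essentially the largest possible cube. At smaller orders, constraints appear. Monotone tables of constant height, although they look more orderly, can require exponential collinearity. The lower bounds hold for features of any dimension, including scalars, and after any invertible linear recoding of the individual features.

The constructions are worst-case examples and use features of exponential dimension. This cannot be avoided in Theorem 2.3.3: with $D$ columns in total, a bias table is a rational function of $O(D^2)$ parameters, whereas the cube has dimension $2^n-1$. We have not determined the optimal dependence on $\varepsilon$, or whether order $n^2$ is necessary for $r\le1/3$. For $m\to0$, the exponents in Theorems 2.5.2 and 2.5.3 differ by a factor of order $\log(1/m)$.

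## References

- S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
- V. Chernozhukov, C. Cinelli, W. Newey, A. Sharma and V. Syrgkanis. Long story short: Omitted variable bias in causal machine learning. arXiv:2112.13398, 2022.
- T. Cover and J. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 1977.
- G. Dai and W. Wang. Simpson's paradox with any given number of factors. arXiv:2502.12864, 2025.
- R. Fu, Y. Liang and P. Zhang. Model mis-specification and algorithmic bias. arXiv preprint, 2021.
- P. Høyer, T. Lee and R. Špalek. Negative weights make adversaries stronger. *STOC*, 2007.
- T. Ito and S. Jeffery. Approximate span programs. *Algorithmica*, 2019.
- S. Jeffery. Span programs and quantum space complexity. arXiv:1908.04232, 2019.
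- M. Karchmer and A. Wigderson. On span programs. *Structure in Complexity Theory*, 1993.
- J. Pearl. Comment: Understanding Simpson's paradox. *The American Statistician*, 2014.
- T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. *STOC*, 2017.
- B. Reichardt. Span programs and quantum query complexity. *FOCS*, 2009.
- A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.
- P. Steiner and Y. Kim. The mechanics of omitted variable bias: Bias amplification and cancellation of offsetting biases. *Journal of Causal Inference*, 2016.
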